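# The Clustering Threshold for Random Subspaces under Random Deletion Warps, with Application to Time Series Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional subspace clustering models time series as warped elements of a few linear subspaces. Bahadori, Kale, Fan and Liu (2015) asked when such data can be clustered if the subspaces are random. We answer this question for Gaussian random bases and warps that delete samples independently, with the deletion rate, noise level and number of clusters fixed. For $n\to\infty$ series of latent length $T$, the critical subspace dimension is $d^\star=\min\{T,\sqrt{nT}\}$. If $d/d^\star\to0$, a polynomial-time algorithm labels all but a vanishing fraction of the series. If $d/d^\star\to\infty$, no method beats chance, even without noise. When $d$ is a polylogarithmic factor below $d^\star$ and $n$ is at least polylogarithmic, we recover every label in polynomial time. We also align almost all samples within each cluster to accuracy $1+d/n$, up to logarithmic factors, and recover the inner products of the latent coefficients. These guarantees extend into the range $d\gg\sqrt T$, where any two series are asymptotically independent.

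## 1. Introduction

Time series produced by the same process seldom share a clock. They differ in shape, which is often described by a few basis functions, and in timing, which is described by a warp. Each is easier to estimate when the other is known. In clustering problems both are unknown, and so is the group to which each series belongs.

Bahadori et al. (2015) formalized this setting as *functional subspace clustering* (FSC). Their algorithm selects neighbors greedily, using an oracle that finds the best deformation between two functions. They prove that it selects no false neighbor when the data are noiseless, the deformations form a group of linear maps, and the deformed subspaces are well separated. Time warps do not form a group, and the authors note that their selection procedure needs a polynomial number of deformations to be consistent. They close by asking for the conditions of successful clustering under a random subspace model.

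We determine these conditions when the bases are Gaussian and each warp keeps every sample independently with a fixed probability. Such a warp has exponentially many typical values. With the noise level and number of clusters also fixed, the answer depends on one quantity,

$$\mathcal E=\frac dT+\frac{d^2}{nT}. \tag{1}$$

As $n\to\infty$, consistent clustering is possible in polynomial time if $\mathcal E\to0$, and nothing beats chance if $\mathcal E\to\infty$ (Section 3). If $n$ and $1/\mathcal E$ exceed suitable powers of $\log(nT)$, the series in each cluster can also be aligned jointly in polynomial time (Section 4).

The threshold is a collective effect. Once $d\gg\sqrt T$, two series from the same subspace cannot be told apart from independent white noise, so a single call to any pairwise oracle is uninformative. Nevertheless, $T$ such series can be clustered and aligned up to dimension $T/\operatorname{polylog}T$.

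## 2. Related Work

**Functional clustering.** Besides FSC, the closest models combine low rank with a group of transformations. These include invariant submodules (Aeron & Kernfeld, 2015), cyclic shifts (Landa & Shkolnisky, 2021) and permutations (Yao et al., 2021). Haghighatshoar & Caire (2018) study order-preserving subsampling with a *known* basis, giving stability conditions and an alternating minimization method. We know of no earlier threshold, or polynomial-time guarantee at nearly linear dimension, for unknown subspaces under such warps.

**Subspace clustering.** Without warps, Soltanolkotabi & Candès (2012) give guarantees for random subspaces of dimension nearly linear in $T$. Our subspaces and coefficients follow their fully random model, with Gaussian bases in place of orthonormal ones. Our initial partition uses the semidefinite method of Guédon & Vershynin (2016). Its noise bound is a masked covariance estimate in the spirit of Levina & Vershynin (2012).

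**Alternative approaches.** Trace reconstruction (Holden et al., 2018) and the random subsequence model (Jeong & Pernice, 2026) concern deletions from a single string. Here every trace comes from a different vector of an unknown subspace. Hwa & Lässig (1996) related weak sequence similarity to directed polymers. Arias-Castro et al. (2008) found the threshold $T^{-1/4}$ for detecting a random lattice path. We borrow their band sums and their use of path intersections in a second moment. Coarse-to-fine refinement is familiar in time warping (Salvador & Chan, 2007) and electron microscopy (Barnett et al., 2017). We analyze our version through the contraction coefficient of Dobrushin (1956).

## 3. Clustering Warped Random Subspaces

### 3.1. Data Model

Fix $L\ge2$, a retention probability $p\in(0,1)$ and a signal fraction $\lambda\in(0,1]$. All of the following variables are independent:

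- bases $U_1,\dots,U_L\in\mathbb R^{T\times d}$ and noise vectors $\varepsilon_i\in\mathbb R^T$, with i.i.d. standard normal entries;
- labels $z_i$, uniform on $[L]$;
- coefficients $\alpha_i$, uniform on the unit sphere of $\mathbb R^d$;
- warps $w_i(1)<\dots<w_i(T_i)$, obtained by keeping each index of $[T]$ independently with probability $p$.

For $i=1,\dots,n$ we observe only the sequence

$$Y_i(t)=X_i(w_i(t)),\quad t\le T_i,\qquad X_i=\sqrt\lambda\,U_{z_i}\alpha_i+\sqrt{1-\lambda}\,\varepsilon_i. \tag{2}$$

For $d\le T$, the range of each $U_k$ is a uniformly random subspace. The model also makes sense for $d>T$. Put $w_i(0)=0$, and let $\tau_i(u)$ be the number of kept indices up to $u$.

Given the labels and coefficients, the *columns* $(X_i(u))_{i\le n}$ are i.i.d. $N(0,G)$. The matrix $G$ has unit diagonal and off-diagonal entries

$$g_{ij}=\lambda\langle\alpha_i,\alpha_j\rangle\mathbf 1\{z_i=z_j\}.$$

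Limits are taken as $T\to\infty$, with $n$ and $d$ depending on $T$. Constants $c,C$ depend only on $L,p,\lambda$. The algorithms know these parameters and $T,d$. Labels are compared up to a permutation of $[L]$.

### 3.2. Clustering without an Oracle

Both of our algorithms take an integer parameter $\omega$. The first $m=\min\{n,d\omega^2\}$ series are called *pilots*, and we set $\nu=Ld/(\lambda^2m)$.

A *frame* of length $\ell$ is a vector of starting times $\mathbf c=(c_i)$. It selects the window $(c_i,c_i+\ell]$ in series $i$. Define

$$q=\lfloor \ell/\omega\rfloor,\qquad a=\omega\sqrt\ell,\qquad v=a/q,$$

and the *probes* $P_r=((2r-1)q,\,2rq]$. For $i\ne j$ let

$$A^{(r)}_{ij}(\mathbf c)=\frac1{pq}\sum_{\substack{s,t\in P_r\\|s-t|\le2a}}Y_i(c_i+s)\,Y_j(c_j+t). \tag{3}$$

Let $B^{(r)}_{ij}(\mathbf c)$ be the same sum with each term multiplied by $(s-t)/a$. Diagonal entries, and samples beyond the end of a series, are set to zero. When the windows agree to within $a$ samples, $A$ estimates $g_{ij}$, and $aB$ estimates $g_{ij}$ times the offset between them.

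**Algorithm 1: Clustering.**

1. Use the frame $\mathbf c=0$ of length $\ell=\lfloor pT/2\rfloor$.
2. For pilots $i,j$, set $S_{ij}=d\lambda^{-2}A^{(1)}_{ij}A^{(2)}_{ij}$ if $d>T^{1/4}$. Otherwise set $S_{ij}=\mathbf 1\{|A^{(1)}_{ij}|>T^{-1/6}\}$.
3. Maximize $\langle S-\frac12\mathbf 1\mathbf 1^\top,Z\rangle$, to additive error one, over positive semidefinite $Z$ with unit diagonal and nonnegative entries. Call the result $\widehat Z$.
4. Choose $L$ rows of $\widehat Z$ as centers so as to minimize the total $\ell_1$ distance from each row to its nearest center. This partitions the pilots into $\widehat C_1,\dots,\widehat C_L$.
5. Give each series $i$ the label $k$ that maximizes $\nu\sum_{j\in\widehat C_k}A^{(3)}_{ij}A^{(4)}_{ij}$.

For fixed $L$, the running time is polynomial in $n$ and $T$.

### 3.3. Analysis

**Theorem 1.** *In model (2), suppose that $n\to\infty$ and $\mathcal E\to0$. With $\omega=\lfloor\min\{\sqrt n,\mathcal E^{-1/24}\}\rfloor$, the fraction of series mislabeled by Algorithm 1 tends to zero in probability.*

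**Theorem 2.** *In model (2), suppose that $\mathcal E\to\infty$. Give an estimator all the data, together with the labels, coefficients and warps of series $2,\dots,n$. Then:*

*(a) It finds $z_1$ with probability at most $1/L+o(1)$.*

*(b) It finds the sign of $\langle\alpha_1,\alpha_2\rangle$ with probability at most $1/2+o(1)$, even given $z_1=z_2$.*

*(c) For any prescribed $u\in[T/4,3T/4]$, it cannot estimate $\tau_1(u)$ with error $o_P(\sqrt T)$.*

*If also $n\to\infty$, every clustering of the data into $L$ groups has accuracy $1/L+o_P(1)$.*

The proofs are in Appendices B and D.

**Discussion.** The conditions $\mathcal E\to0$ and $\mathcal E\to\infty$ are equivalent to $d/d^\star\to0$ and $d/d^\star\to\infty$, respectively. Without warps, the inner product of two series reveals a shared subspace whenever $d=o(T)$. Warps reduce this range to $d=o(\sqrt{nT})$ when $n\le T$, and $n\asymp T$ series restore it.

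Applied with $n=2$, the proof of Theorem 2 gives the pairwise statement in the introduction. If $d/\sqrt T\to\infty$, two series are within $o(1)$ in total variation of independent white noise sequences of the same lengths, whatever their labels.

## 4. Joint Alignment of Time Series

### 4.1. Coarse-to-Fine Warping Selection

Better alignment improves the estimate of $G$, which in turn improves the alignment. We alternate these steps while halving the length of the frames. Each step reads a small portion of the data that no earlier step has read.

**Algorithm 2: Alignment within one estimated cluster.**

1. Start with one frame, with $c_i=\lceil5pT/\omega\rceil$ and $\ell=\lfloor pT(1-6/\omega)\rfloor$.
2. Let $\widehat g_{ij}$ be the average of $A^{(1)}_{ij}(\mathbf c)$ over the current frames.
3. If $a<a_\star:=\omega^{12}(1+d/n)$, stop. Return $\widehat g$ and, for each series $i$, the list $t_i(1)<\dots<t_i(T')$ of the times in its current windows.
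4. For each frame and each series $i$, compute
$$\delta_i=a\nu\sum_j\widehat g_{ij}B^{(2)}_{ij}(\mathbf c),$$
summing over the pilots $j\ne i$ of the cluster. Clip $\delta_i$ to $[-2a,2a]$ and round it toward zero.
5. Put $\ell'=\lfloor\ell/2\rfloor-3q$. Replace each frame by two frames of length $\ell'$, starting at $c_i+\delta_i+5q$ and $c_i+\delta_i+5q+\ell'$. Return to step 2.

### 4.2. Identifying the Warps and Latent Coefficients

**Theorem 3.** *In model (2), let $\omega=\lceil\log^2(nT)\rceil$, and suppose that $n\ge\omega^2$ and $\mathcal E\le\omega^{-24}$. Algorithms 1 and 2 run in polynomial time. With probability $1-o(1)$:*

*(a) Every label is correct.*

*(b) The output length is $T'=(1-o(1))pT$, and for all $i,j$ in the same cluster,*
$$\max_{r\le T'}\big|w_i(t_i(r))-w_j(t_j(r))\big|\le C\omega^{12}(1+d/n).$$

*(c) Uniformly over $i\ne j$ in the same cluster, $\widehat g_{ij}/\lambda=\langle\alpha_i,\alpha_j\rangle+o(d^{-1/2})$.*

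A typical inner product has size $d^{-1/2}$, so the error in (c) is of smaller order. The factor $d/n$ in (b) is necessary.

**Proposition 4.** *In model (2), suppose that $d/n\to\infty$, and prescribe $u\in[T/4,3T/4]$. No estimator of $\tau_1(u)$ has error $o_P(\min\{d/n,\sqrt T\})$, even given all labels, all coefficients and all other warps.*

The proofs are in Appendices C and D.

**Discussion.** Ignore powers of $\omega$. At accuracy $a$, each $\widehat g_{ij}$ has variance $a/T$. The offset between two warps stays nearly constant over $a^2$ samples, so each local statistic $B_{ij}$ has variance $1/a$. The product of these variances is $1/T$ at every scale. Hence the condition that permits the first refinement permits all later ones, down to accuracy $1+d/n$.

## 5. Conclusion and Future Work

For Gaussian bases and independent deletions, with $L,p,\lambda$ fixed, the statistical and polynomial-time thresholds for clustering both have order $\min\{T,\sqrt{nT}\}$. Joint alignment becomes possible within logarithmic factors of the same point.

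The results are asymptotic, and the logarithmic exponents are not optimized. They do not cover smooth bases, warps that repeat samples, or adversarial warps. We also leave open the efficient recovery of the basis functions at single-sample resolution.

## References

Aeron, S. and Kernfeld, E. Group-invariant subspace clustering. arXiv:1510.04356, 2015.

Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.

Bahadori, M. T., Kale, D., Fan, Y., and Liu, Y. Functional subspace clustering with application to time series. In *ICML*, 2015.

Barnett, A., Greengard, L., Pataki, A., and Spivak, M. Rapid solution of the cryo-EM reconstruction problem by frequency marching. *SIAM J. Imaging Sci.*, 2017.

Dobrushin, R. L. Central limit theorem for nonstationary Markov chains. *Theory Probab. Appl.*, 1956.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

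Haghighatshoar, S. and Caire, G. Signal recovery from unlabeled samples. *IEEE Trans. Signal Process.*, 2018.

Holden, N., Pemantle, R., and Peres, Y. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. In *COLT*, 2018.

Hwa, T. and Lässig, M. Similarity detection and localization. *Phys. Rev. Lett.*, 1996.

Jeong, R. and Pernice, F. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.

Landa, B. and Shkolnisky, Y. Multi-reference factor analysis: low-rank covariance estimation under unknown translations. *Inf. Inference*, 2021.

Levina, E. and Vershynin, R. Partial estimation of covariance matrices. *Probab. Theory Related Fields*, 2012.

Salvador, S. and Chan, P. Toward accurate dynamic time warping in linear time and space. *Intell. Data Anal.*, 2007.

Soltanolkotabi, M. and Candès, E. J. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

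Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yao, Y., Peng, L., and Tsakiris, M. C. Unlabeled principal component analysis. In *NeurIPS*, 2021.

## A. Basic Estimates

In Appendices A–C we have $\omega\to\infty$, $n\ge\omega^2$ and $\mathcal E\le\omega^{-24}$. Consequently

$$T\ge d\omega^{24},\qquad \omega^2\le m\le T,\qquad d^2/(mT)\le\mathcal E.$$

Call an event *likely* if it fails with probability at most $Ce^{-c\omega}$. Terms written $o(\cdot)$ are uniform over series and frames. A bar denotes expectation given $(z,\alpha,w)$, with the frame held fixed.

We use standard concentration inequalities from Vershynin (2018). In particular, the Hanson–Wright inequality says that if $Y\sim N(0,\Sigma)$, $\|\Sigma\|\le\gamma$ and $x\ge1$, then

$$|Y^\top MY-\mathbb E\,Y^\top MY|\le C\gamma\big(\sqrt x\,\|M\|_F+x\|M\|\big) \tag{4}$$

with probability at least $1-2e^{-x}$.

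Given $(z,\alpha,w)$, the covariance of any set of distinct samples is a principal submatrix of $G\otimes I$. The $q\times q$ coefficient matrix $\Psi$ of either $A$ or $B$ has entries $O(1/q)$ in a band of width $O(a)$. Hence

$$\|\Psi\|_F^2\le Cv,\qquad\|\Psi\|\le Cv. \tag{5}$$

Call a pair $i\ne j$ *regular at scale $\ell$* if, in every interval of $[T]$ of length at most $2\ell/p$, the numbers of indices kept by $i$, by $j$ and by both are within $C\sqrt{\omega\ell}$ of their means. For $\ell=\lfloor pT/2\rfloor$, regularity is likely by the maximal form of Hoeffding's inequality. At any scale it fails with probability at most $CT^2e^{-c\omega}$, by a union bound over intervals.

**Lemma 1.** *Fix a frame with $v=o(1)$, and put $e_i=p\,w_i(c_i)$. Always $\bar A^{(r)}_{ij}=g_{ij}\theta^{(r)}_{ij}$, where $\theta^{(r)}_{ij}\in[0,1/p]$ depends only on the warps and the frame. Suppose that the pair is regular at scale $\ell$, that both windows lie inside their series, and that $|e_i-e_j|\le a$. Then*

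$$p\,w_i(c_i+s)=e_i+s+o(a)\qquad(0\le s\le\ell), \tag{6}$$

*and, for $r\le4$,*

$$\theta^{(r)}_{ij}=1+O(v),\qquad \bar B^{(r)}_{ij}=g_{ij}\Big(\frac{e_j-e_i}{a}+o(1)\Big).$$

*Proof.* A product $Y_i(c_i+s)Y_j(c_j+t)$ has mean $g_{ij}$ if the two samples have the same latent index, and mean zero otherwise. A probe contains at most $q$ such matches. This proves the first claim.

The latent interval $(w_i(c_i),w_i(c_i+s)]$ contains $s\le\ell$ kept indices, so regularity forces its length to be at most $2\ell/p$. Applying regularity to it gives (6), since $\sqrt{\omega\ell}=o(a)$.

By (6), every match satisfies $s-t=e_j-e_i+o(a)$, and therefore lies in the band. The latent spans of the two probes intersect in an interval of length $q/p+O(a)$. By regularity, this interval contains $pq+O(a)$ matches. ∎

Put $\mu_{ij}=\nu g_{ij}^2$ for pilots $j\ne i$, and $\mu_{ii}=0$.

**Lemma 2.** *For fixed $i\ne i'$ and any deterministic $\epsilon=o(1)$, the following are likely.*

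*(a) The restriction of $G$ to the pilots and $i$ has norm at most $\gamma:=C\omega^2$. Also $|g_{ii'}|\le C\sqrt{\omega/d}$.*

*(b) We have $\sum_j\mu_{ij}=1+o(1)$, and every set of at most $\epsilon m$ pilots contributes $o(1)$ to this sum.*

*(c) If $z_i=z_{i'}$, then $\sum_j|\mu_{ij}-\mu_{i'j}|\le4/\pi+o(1)$.*

*Proof.* The vectors $\sqrt d\,\alpha_j$ are isotropic and uniformly sub-Gaussian. This gives the bound on $g_{ii'}$. It also makes the bound $\|\sum_{j\le m}\alpha_j\alpha_j^\top\|\le C(m+d+\omega)/d$ likely, and adding $\alpha_i$ raises the norm by at most one. This proves (a).

Given $(z_i,\alpha_i)$, the variables $m\mu_{ij}$ with $j\ne i$ are independent and uniformly subexponential, with mean one. Since $m\ge\omega^2$, Bernstein's inequality gives the first part of (b). A sum of $k$ of these variables exceeds $C(k+x)$ with probability at most $e^{-x}$. Take $k=\lceil\epsilon m\rceil$ and $x=k\log(em/k)+\omega$, and sum over subsets, to obtain the second part.

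For (c), let $\xi\sim N(0,I_d)$ and condition on the labels and coefficients of $i$ and $i'$. By homogeneity, for $j\notin\{i,i'\}$,

$$\mathbb E\,m|\mu_{ij}-\mu_{i'j}|=\mathbb E\big|\langle\alpha_i-\alpha_{i'},\xi\rangle\langle\alpha_i+\alpha_{i'},\xi\rangle\big|=\frac2\pi\|\alpha_i-\alpha_{i'}\|\,\|\alpha_i+\alpha_{i'}\|\le\frac4\pi .$$

Here we used that the two vectors are orthogonal and that their squared norms add to four. Now apply Bernstein's inequality. The terms $j\in\{i,i'\}$ contribute $O(\omega/m)$ by (a). ∎

**Lemma 3.** *Condition on $(z,\alpha,w)$ such that Lemma 2(a,b) holds for $i$. For $j$ in a fixed set of pilots other than $i$, let $A_j$ and $B_j$ be bilinear forms in series $i$ and $j$. Suppose their coefficient matrices have squared Frobenius norms at most $v_A$ and $v_B$. Suppose also that the $A$'s and the $B$'s read disjoint sets of columns, and that $|\bar A_j|,|\bar B_j|\le C|g_{ij}|$. Then it is likely that*

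$$\nu\Big|\sum_j(A_jB_j-\bar A_j\bar B_j)\Big|\le C\omega^4\Big(\frac{d(v_A+v_B)}m+\frac{d^2v_Av_B}m\Big)^{1/2}.$$

*Proof.* Write the sum as $\sum_j\bar B_j(A_j-\bar A_j)+\sum_jA_j(B_j-\bar B_j)$. Since $\sum_jg_{ij}^2\le Cm/d$, inequality (4) with $x=\omega$ bounds the first part by $C\omega^3\sqrt{v_Am/d}$.

The covariance of two series has norm at most two, so (4) also gives $\|A_j-\bar A_j\|_{L^{2\omega}}\le C\omega\sqrt{v_A}$. By the inequalities of Minkowski and Markov, it is likely that

$$\sum_jA_j^2\le C(m/d+\omega^2mv_A).$$

Condition on the $A_j$, which are independent of the $B_j$. Then (4) bounds the second part by $C\omega^3\sqrt{v_B(m/d+\omega^2mv_A)}$. Multiplying by $\nu\le Cd/m$ completes the proof. ∎

## B. Proof of Theorem 1

In the frame of Algorithm 1 we have $e_i=0$ and $v\le C\omega^2/\sqrt T$. Thus

$$\rho:=dv^2+d^2v^2/m\le C\omega^{-20}. \tag{7}$$

The latent intervals $D_r=((2r-\frac32)q/p,\,(2r+\frac12)q/p]$ are disjoint. Except with probability $Ce^{-cq}$, a given series has $T_i\ge\ell$ and $w_i(P_r)\subset D_r$ for all $r\le4$. Since $q\ge cT/\omega$ and $m\le T$, this is likely to hold for all pilots and any one further series. On that event the four probes read disjoint columns.

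**Step 1: the affinity matrix.** Let $Z^\star_{ij}=\mathbf 1\{z_i=z_j\}$ on the pilots, and write $\|M\|_\square=\max_{x,y\in\{\pm1\}^m}x^\top My$. We claim that

$$\|S-Z^\star\|_\square=o_P(m^2). \tag{8}$$

First let $d\le T^{1/4}$. The noise in $A^{(1)}_{ij}$ has variance $O(v)=O(T^{-5/12})=o(T^{-1/3})$. Within a cluster,
$$\mathbb P(|g_{ij}|\le3T^{-1/6})\le C\sqrt d\,T^{-1/6}=o(1).$$
By Lemma 1, each off-diagonal entry of $S$ therefore equals that of $Z^\star$ with probability $1-o(1)$. This gives (8).

Now let $d>T^{1/4}$, and put $\zeta^{(r)}=A^{(r)}-\bar A^{(r)}$. For a fixed $M$ with zero diagonal, $x^\top(M\circ\zeta^{(r)})y$ is a centered quadratic form with matrix $(\operatorname{diag}(x)M\operatorname{diag}(y))\otimes\Psi$. By (4), (5) and a union bound over signs,

$$\|M\circ\zeta^{(r)}\|_\square\le C\gamma\big(\sqrt{mv}\,\|M\|_F+mv\|M\|\big) \tag{9}$$

with probability $1-o(1)$. The same argument over nets of unit vectors gives $\|\zeta^{(r)}\|\le C\gamma(\sqrt{mv}+mv)$.

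We also have $\mathbb E\|\zeta^{(r)}\|_F^2\le Cm^2v$ and $\mathbb E\|\bar A^{(r)}\|_F^2\le Cm^2/d$. Hence both $M=\bar A^{(2)}$ and $M=A^{(1)}$ satisfy

$$\|M\|_F=O_P(m/\sqrt d+m\sqrt v),\qquad\|M\|=O_P(m/\sqrt d+\gamma\sqrt{mv}+\gamma mv).$$

Decompose

$$A^{(1)}\circ A^{(2)}-\bar A^{(1)}\circ\bar A^{(2)}=\bar A^{(2)}\circ\zeta^{(1)}+A^{(1)}\circ\zeta^{(2)}.$$

Apply (9) to both terms, conditioning on the first probe for the second term. After multiplication by $d/m^2$, the norm of the difference is of order at most

$$\gamma\Big(\sqrt{\frac{dv}m}+\frac{dv}{\sqrt m}+v\sqrt d\Big)+\gamma^2\Big(\frac{dv^{3/2}}{\sqrt m}+dv^2\Big)\le C\gamma^2\rho^{1/4}\le\frac C\omega$$

in probability.

The remaining matrix has off-diagonal entries $d\langle\alpha_i,\alpha_j\rangle^2Z^\star_{ij}\theta^{(1)}_{ij}\theta^{(2)}_{ij}$. The $\theta$'s are bounded, independent of the coefficients, and tend to one in probability. Replacing them by one costs $o_P(m^2)$ in entrywise $\ell_1$ norm.

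Put $H_{ij}=d\langle\alpha_i,\alpha_j\rangle^2-1$ for $i\ne j$, and $H_{ii}=0$. The fourth moments of the sphere give
$$\mathbb E[H_{12}H_{23}\mid\alpha_1,\alpha_3]=\frac{2}{d+2}H_{13}.$$
So a four-cycle with distinct indices has mean $O(d^{-2})$, and $\mathbb E\operatorname{tr}H^4\le C(m^4/d^2+m^3)$. Since $H\circ Z^\star$ consists of diagonal blocks of $H$, we get $\|H\circ Z^\star\|_\square\le m\|H\|=o_P(m^2)$. This proves (8).

**Step 2: the pilot partition.** Grothendieck's inequality gives $|\langle M,Z\rangle|\le2\|M\|_\square$ for every positive semidefinite $Z$ with unit diagonal. The entries of $\widehat Z$ lie in $[0,1]$, and $Z^\star$ is feasible. In entrywise $\ell_1$ norm, therefore,

$$\tfrac12\|\widehat Z-Z^\star\|_1=\langle Z^\star-\tfrac12\mathbf 1\mathbf 1^\top,Z^\star-\widehat Z\rangle\le\langle Z^\star-S,Z^\star-\widehat Z\rangle+1=o_P(m^2).$$

Choosing the most accurate row from each true cluster shows that the optimal cost in step 4 is at most $2\|\widehat Z-Z^\star\|_1$. Hence all but $o_P(m)$ rows of $Z^\star$ lie within $m/(4L)$ of their assigned centers.

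With probability $1-o(1)$, every cluster has at least $m/(2L)$ pilots, so distinct rows of $Z^\star$ are at least $m/L$ apart. Among the accurate rows, each center then serves at most one cluster. Every cluster is served, so centers and clusters correspond one to one. Thus, for some deterministic $\epsilon=o(1)$, the event $\mathcal S$ that at most $\epsilon m$ pilots are misassigned has probability $1-o(1)$.

**Step 3: all series.** Fix $i$. Condition on $(z,\alpha,w)$ and on the columns in $D_1\cup D_2$, which determine the pilot partition. By Lemma 3 and (7), it is likely that the score of each label $k$ equals

$$\sum_{j\in\widehat C_k}\mu_{ij}\theta^{(3)}_{ij}\theta^{(4)}_{ij}+O(1/\omega).$$

By Markov's inequality, it is likely that at most $m/\omega$ pilots form an irregular pair with $i$. On $\mathcal S$, these pilots and the misassigned ones contribute $o(1)$, by Lemma 2(b). The score is therefore $\mathbf 1\{k=z_i\}+o(1)$. We conclude that

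$$\mathbb P(\mathcal S\text{ holds and }i\text{ is mislabeled})\le Ce^{-c\omega}. \tag{10}$$

Averaging over $i$ proves the theorem. ∎

## C. Proof of Theorem 3

Now $\omega\ge\log^2(nT)$, so polynomially many likely events hold simultaneously with probability $1-o(1)$. Part (a) follows from (10).

Condition on $(z,\alpha,w)$ and on the columns in $D_1\cup\dots\cup D_4$. We may assume that Algorithm 1 read only these columns and returned the correct labels. We may also assume that Lemma 2 holds for all pairs, that all pairs are regular at all scales used, and that $T_i=pT+O(\sqrt{\omega T})$ for all $i$. Different clusters are conditionally independent, so we treat one.

**Sizes.** Generation $k$ has $2^k$ frames, and there are at most $\log_2T$ refinements. Initially $a\ge a_\star$, because $\omega^{12}\le\sqrt T$ and $d/n\le\sqrt{\mathcal ET/n}$. Each refinement satisfies

$$2\ell'\ge(1-7/\omega)\ell,\qquad a'=(2^{-1/2}-o(1))\,a.$$

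Hence in every generation

$$2^k\ell=(1-o(1))pT,\qquad a\ge a_\star/2,\qquad v\le2\omega^3/a\le4\omega^{-9}. \tag{11}$$

Call a frame *valid* if $|e_i-e_j|\le a$ for all $i,j$ in the cluster. The initial windows lie inside their series and beyond $D_4$. They satisfy $e_i=c_i+O(\sqrt{\omega T})$, so the initial frame is valid. We prove by induction that all frames are valid. Suppose this holds through generation $k$.

**The next probes read new columns.** Fix one series $i_0$ of the cluster. In this series, enlarge the probes $P_1,P_2$ of every frame by $2a$ on both sides, using that frame's value of $a$.

The enlarged probes of a frame are disjoint and lie in relative times $(0,4q+2a]$. The windows of its two children are disjoint and lie in $(5q-2a,\ell]$. Since $a=o(q)$, all enlarged probes, over all frames and generations, are disjoint.

By validity and (6), the latent indices read by a probe in *any* series lie within the latent span of the corresponding enlarged probe of $i_0$. Thus the first and second probes of generation $k$ read disjoint sets of columns, none of which has been read before.

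The frames of generation $k$ are functions of the columns already read. When independent variables are revealed adaptively, the unrevealed ones keep their joint law. We may therefore condition on the past and apply Lemmas 1 and 3 as though the frames were fixed.

**The update is accurate.** Apply Lemma 3 with $A_j=\widehat g_{ij}$ and $B_j=B^{(2)}_{ij}(\mathbf c)$. The coefficient matrix of $\widehat g_{ij}$ is block diagonal over the frames. By (5) and (11), we can take

$$v_B=Cv,\qquad v_A=Cv/2^k\le C\omega a/T,\qquad\text{so that}\quad v_Av_B\le C\omega^4/T.$$

An update occurs only when $a\ge a_\star\ge\omega^{12}d/m$. The bound in Lemma 3 is then at most

$$C\omega^4\Big(\frac{\omega^3d}{ma}+\omega^4\mathcal E\Big)^{1/2}=O(\omega^{-1/2}).$$

Together with Lemmas 1 and 2(b), this shows that it is likely that

$$\delta_i=\sum_j\mu_{ij}(e_j-e_i)+o(a). \tag{12}$$

In particular, clipping has no effect, and rounding is absorbed in $o(a)$.

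**The update contracts.** Let $e_\circ$ be the midpoint of the range of the $e_j$, so that $|e_j-e_\circ|\le a/2$. A child frame starts at $c_i+\delta_i+x$, where $x$ is common to all series. By (6), (12) and Lemma 2(b), its values are

$$e_i'=e_\circ+x+\sum_j\mu_{ij}(e_j-e_\circ)+o(a).$$

Lemma 2(c) now gives

$$|e_i'-e_{i'}'|\le\frac a2\sum_j|\mu_{ij}-\mu_{i'j}|+o(a)\le\Big(\frac2\pi+o(1)\Big)a<a',$$

because $2/\pi<1/\sqrt2$. Both children are valid. A union bound over all series and frames completes the induction.

**The output.** In the last generation, $a<a_\star$. Validity and (6) give $|w_i(c_i+s)-w_j(c_j+s)|\le2a_\star/p$ throughout each window. With (11), this proves (b).

The last estimate $\widehat g$ also reads new columns. By Lemma 1, Lemma 2(a) and (4) applied to two series,

$$|\widehat g_{ij}-g_{ij}|\le Cv\sqrt{\omega/d}+C\omega\sqrt{\omega a_\star/T}\le Cd^{-1/2}\big(\omega^{-17/2}+\omega^{15/2}\sqrt{\mathcal E}\big)=o(d^{-1/2}),$$

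simultaneously for all pairs. This proves (c). ∎

## D. Proofs of Theorem 2 and Proposition 4

**Lemma 4.** *Let $w,w'$ be independent uniformly random increasing maps $[t]\to[T]$, where $p/2\le t/T\le(1+p)/2$. Let $N=\#\{s:w(s)=w'(s)\}$. Then $\mathbb EN^k\le(CkT)^{k/2}$ for all $k\ge1$. Consequently $\mathbb Ee^{\theta N^2}\le1+C\theta T$ whenever $0\le\theta T\le c$.*

*Proof.* The map $w$ is a random walk with geometric steps of mean $(T+1)/(t+1)$, conditioned on $w(t+1)=T+1$. By Stirling's formula, this event has probability at least $c/\sqrt T$. Likewise, $b$ unconditioned steps reach any given point with probability at most $C/\sqrt b$.

Fix $w'$ and $k$ times in $[t]$. These times cut $[0,t+1]$ into gaps $b_0,\dots,b_k$. The two maps agree at all $k$ times with probability at most $C^{k+1}\sqrt T\prod_jb_j^{-1/2}$.

The largest gap is at least $t/(k+1)$. The sum of $\prod b_j^{-1/2}$ over the other $k$ gaps is at most the Dirichlet integral $(\pi T)^{k/2}/\Gamma(k/2+1)$. Hence $\mathbb E\binom Nk\le(CT/k)^{k/2}$.

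For $k\le T$, use $N^k\le k^k\big(1+\binom Nk\big)$. For $k>T$, use $N\le T$. Expanding the exponential gives the last claim. ∎

**An exact second moment.** Fix all labels, the coefficients and warps of series $2,\dots,n$, and a length $T_1=t$ in the range of Lemma 4. The length lies in this range with probability $1-o(1)$.

Let $V\subseteq\mathbb R^d$ be a subspace containing $\alpha_2,\dots,\alpha_n$. Let $W_u$ be the projection onto $V$ of row $u$ of $U_{z_1}$. Series $2,\dots,n$ are functions of $W$ and of randomness independent of $(Y_1,W,\alpha_1,w_1)$. It therefore suffices to compare the law of $(Y_1,W)$ with the law $\mathbb P_0$ under which they are independent standard Gaussians.

Put $\beta=\sqrt\lambda\,\Pi_V\alpha_1$. Given $w_1=w$ and $\beta$, both $Y_1$ and $W$ are standard Gaussian, and
$$\operatorname{Cov}(Y_1(s),W_u)=\beta\,\mathbf 1\{w(s)=u\}.$$
For $\|\beta\|<1$, Mehler's formula expands their density with respect to $\mathbb P_0$ in orthonormal Hermite polynomials:

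$$R_{w,\beta}=\sum_{\mathbf k\in\mathbb Z_{\ge0}^t}\ \prod_s\|\beta\|^{k_s}\,h_{k_s}(Y_1(s))\,h_{k_s}\big(\langle W_{w(s)},\beta/\|\beta\|\rangle\big).$$

Consider one term of $R_{w,\beta}$ and one of $R_{w',\beta'}$. Orthogonality in $Y_1$ forces them to have the same $\mathbf k$. Orthogonality in $W$ forces $w$ and $w'$ to map the support of $\mathbf k$ onto the same set. Both maps are increasing, so they must agree pointwise on that support. The inner product is then $\langle\beta,\beta'\rangle^{\sum_sk_s}$. Summing over $\mathbf k$ gives

$$\mathbb E_0\,R_{w,\beta}R_{w',\beta'}=(1-x)^{-N},\qquad x=\langle\beta,\beta'\rangle. \tag{13}$$

Let $\mathcal A$ be an event of probability $\eta$ that depends on $(\alpha_1,w_1)$, and let $\mathbb P_{\mathcal A}$ be the law of $(Y_1,W)$ given $\mathcal A$. By (13),

$$\chi^2(\mathbb P_{\mathcal A}\,\|\,\mathbb P_0)\le\eta^{-2}\,\mathbb E\big|(1-x)^{-N}-1\big|\le\eta^{-2}\big(\mathbb E(1-x)^{-2N}-1\big)^{1/2}. \tag{14}$$

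The expectations are over two independent copies of $(\alpha_1,w_1)$, not conditioned on $\mathcal A$. The second inequality uses Cauchy–Schwarz and $\mathbb E(1-x)^{-N}\ge1$. The latter holds because $x$ is symmetric and independent of $N$.

**Proof of Theorem 2.** Put $h=\mathcal E^{1/4}$. We show that, for large $\mathcal E$,

$$\operatorname{TV}(\mathbb P_{\mathcal A},\mathbb P_0)\le C\mathcal E^{-1/8}/\eta. \tag{15}$$

We take $\lambda<1$ and obtain a constant that does not depend on $\lambda$. The case $\lambda=1$ follows because total variation is lower semicontinuous under weak convergence.

*Case $d\le2hn$.* Here $d/T\ge\mathcal E^{3/4}/3$. Take $V=\mathbb R^d$. The variable $(1-\langle\alpha_1,\alpha_1'\rangle)/2$ is Beta distributed, with both parameters equal to $(d-1)/2$. Also, $\mathbb E(1-x)^{-k}$ is a power series in $\lambda$ with nonnegative coefficients. For integers $k\le2T$, it follows that

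$$\mathbb E(1-x)^{-k}\le\prod_{j=1}^k\Big(1+\frac j{d-1-2j}\Big)\le e^{Ck^2/d}.$$

Lemma 4 gives $\mathbb E(1-x)^{-2N}-1\le CT/d$, and (14) yields (15).

*Case $d>2hn$.* Take $\dim V=n$, so that $\mathbb E\|\beta\|^2\le n/d$. Replace $\beta$ by zero whenever $\|\beta\|^2>hn/d$. By Markov's inequality, this changes $\mathbb P_{\mathcal A}$ by at most $1/(h\eta)$ in total variation.

Now $|x|\le1/2$. By rotation invariance in $V$, the variable $x$ has sub-Gaussian norm at most $\sigma:=Ch\sqrt n/d$. So $-\log(1-x)$ has sub-Gaussian norm $O(\sigma)$ and mean $O(\sigma^2)$. This gives $\mathbb E(1-x)^{-k}\le e^{Ck^2\sigma^2}$ for every integer $k\ge0$.

Since $\mathcal E\le2d^2/(nT)$, we have $\sigma^2T\le C\mathcal E^{-1/2}$. Lemma 4 and (14) again yield (15).

*Consequences.* Take $\mathcal A$ to be the whole space. Then $Y_1$ can be replaced by independent white noise at a cost of $o(1)$ in total variation. The resulting law of the data does not depend on $z_1$, which proves (a). For (b), apply (15) to each of the two signs.

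For (c), the conditional law of $\tau_1(u)$ given $T_1$ is hypergeometric. It is asymptotically normal with standard deviation of order $\sqrt T$. An estimator with error $o_P(\sqrt T)$ would decide, with probability tending to one, whether $\tau_1(u)$ exceeds its conditional mean. Applying (15) to this event and its complement bounds that probability by $1/2+o(1)$.

Finally, let $\widehat z$ be any clustering. Let $M_{kl}$ count the series with estimated label $k$ and true label $l$, and put $M_k=\sum_lM_{kl}$. By (15) and symmetry, $z_i$ is asymptotically independent of the data and $z_j$, uniformly over $i\ne j$. If $n\to\infty$, therefore,

$$\mathbb E\sum_{k,l}\Big(M_{kl}-\frac{M_k}L\Big)^2=\sum_{i,j}\mathbb E\Big[\mathbf 1\{\widehat z_i=\widehat z_j\}\Big(\mathbf 1\{z_i=z_j\}-\frac1L\Big)\Big]=o(n^2).$$

Every matching of estimated labels to true labels thus has accuracy $1/L+o_P(1)$. ∎

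**Proof of Proposition 4.** Suppose that such an estimator exists. Then there are integers $\ell\to\infty$ with $\sqrt\ell=o(\min\{d/n,\sqrt T\})$ such that its error is $o_P(\sqrt\ell)$.

Let $I$ be a latent interval of length $\ell$ centered at $u$. In addition to the stated information, reveal which indices outside $I$ series 1 keeps. The columns outside $I$ are then independent of everything unknown inside $I$.

What remains is the experiment above, with latent length $\ell$, a subspace $V$ of dimension $n$, and a known vector $\beta$. In (13) we now have
$$x=\|\beta\|^2=O_P(n/d)=o_P(\ell^{-1/2}).$$
By Lemma 4, the conditional expectation of $(1-x)^{-N}$ tends to one in probability. The first inequality in (14) then shows that the data cannot decide whether $\tau_1(u)$ exceeds its conditional mean with probability above $1/2+o(1)$. This variable is asymptotically normal at scale $\sqrt\ell$, so an estimator with error $o_P(\sqrt\ell)$ would decide it with probability tending to one. This is a contradiction. ∎
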